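# FAILURE OF THE DOUBLE CONVERGENCE OF DISCRETE MIXED ELLIPTIC OPTIMAL CONTROL PROBLEMS ON NON-REGULAR MESHES IN DIMENSION $n\ge3$, AND THE SHARP THRESHOLD $\alpha\sim h^{-3}$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $(P_\alpha)$ be the distributed optimal control problem for the Poisson equation with heat transfer coefficient $\alpha$ on a portion $\Gamma_1$ of the boundary, and let $(P)$ be its Dirichlet limit. Tarzia showed that, on regular triangulations, their linear finite element approximations $(P_{h\alpha})$ and $(P_h)$ form a commutative diagram, with $(P_{h\alpha})\to(P)$ as $(h,\alpha)\to(0,+\infty)$. We ask what remains true if the discrete spaces are only assumed to approximate with optimal order.

For a polyhedral Lipschitz domain in $\mathbb R^n$, $n\ge3$, we show that the diagram can fail to commute. Every regular quasi-uniform family can be modified, by exchanging a vanishing proportion of its simplices, so that the optimal approximation order is kept and $(P_{h\alpha})\to(P_\alpha)$ for each $\alpha$, while $(P_h)$ locks. The modified meshes are conforming but contain very flat simplices. If $\Gamma_1$ is not contained in a hyperplane, the optimal controls of $(P_h)$ tend to zero for all data, and in the limit $\alpha h^3\to\kappa\in(0,\infty)$ the state equation becomes $-\Delta u+\kappa(u-b)=g$.

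Optimal approximation order always gives the double convergence in the range $\alpha h^3\to0$, so this range is sharp for $n\geq 3$. We also prove that no counterexample exists in a convex polygon.

## I. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded polyhedral Lipschitz domain with boundary $\Gamma$. Let $\Gamma_1\subset\Gamma$ be a nonempty finite union of closed $(n-1)$-simplices, and let $\Gamma_2=\Gamma\setminus\Gamma_1$. The state systems are

$$-\Delta u=g\ \text{ in }\Omega;\qquad u=b\ \text{ on }\Gamma_1;\qquad-\partial_\nu u=q\ \text{ on }\Gamma_2,\tag{1}$$

$$-\Delta u=g\ \text{ in }\Omega;\qquad-\partial_\nu u=\alpha(u-b)\ \text{ on }\Gamma_1;\qquad-\partial_\nu u=q\ \text{ on }\Gamma_2.\tag{2}$$

We write $H=L^2(\Omega)$, $V=H^1(\Omega)$, $V_0=\{v\in V:v|_{\Gamma_1}=0\}$, $\|\cdot\|_r$ for the norm of $H^r(\Omega)$, and

$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv\,d\gamma.$$

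The *data* are the constants $b$ and $M>0$ and the functions $q\in L^2(\Gamma_2)$ and $z_d\in H$.

All our control problems have the same form. Given a closed subspace $X\subset V$ and a continuous, symmetric, coercive form $A$ on $X$, problem $P(X,A)$ is

$$\min_{g\in H}\ \frac12\|u-z_d\|_H^2+\frac M2\|g\|_H^2,\qquad u-b\in X,\quad A(u-b,v)=(g,v)_H-\int_{\Gamma_2}qv\,d\gamma\quad\forall v\in X.\tag{3}$$

The adjoint state $p\in X$ solves $A(p,v)=(u-z_d,v)_H$ for all $v\in X$. The unique optimal control is characterized by $g=-p/M$. *Convergence of problems* means strong convergence of the optimal triples $(g,u,p)$ in $H\times V\times V$.

A *triangulation* $\tau$ is a conforming partition of $\overline\Omega$ into simplices of positive volume, for which $\Gamma_1$ is a union of facets. Its space of continuous piecewise affine functions is $V(\tau)$. For a family $\tau_h$ we put $V_h=V(\tau_h)$, $V_{0h}=V_h\cap V_0$ and

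$$(P)=P(V_0,a),\quad(P_\alpha)=P(V,a_\alpha),\quad(P_h)=P(V_{0h},a),\quad(P_{h\alpha})=P(V_h,a_\alpha).$$

We regard $(P_h)$ as the case $\alpha=\infty$ of $(P_{h\alpha})$. A family is *regular and quasi-uniform* if each simplex has diameter at most $h$ and contains a ball of radius $c_0h$, with $c_0>0$ fixed.

The limit $(P_\alpha)\to(P)$ is due to Gariboldi and Tarzia [9]. For regular triangulations, Tarzia [19] obtained the other three sides of the diagram relating these problems, and also the diagonal limit $(P_{h\alpha})\to(P)$. Later work treats simultaneous distributed-boundary controls [5], explicit discrete solutions [4], and the double limit for hemivariational inequalities on regular triangulations [3]. Convergence of $(P_{h\alpha})$ for fixed $\alpha$, with the usual error bounds, needs only the estimate

$$\inf_{v_h\in V_h}\big(\|v-v_h\|_H+h\|v-v_h\|_V\big)\le Ch^r\|v\|_r,\qquad v\in H^r(\Omega),\quad1\le r\le2.\tag{4}$$

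Our aim is to find how much of the diagram follows from (4).

Let $\mathcal A$ be the space of affine functions. We fix a projection $\Pi:V\to\mathcal A$ with $\|\Pi v\|_V\le C\|v\|_{L^2(\Gamma)}$ and $\Pi V_0\subset V_0$, as follows. If $\Gamma_1$ is not contained in a hyperplane, $\Pi v$ is the least squares fit of $v$ on $\Gamma_1$. If, say, $\Gamma_1\subset\{x_n=0\}$, we fit $v$ on $\Gamma_1$ by an affine function of $x_1,\dots,x_{n-1}$, and then fit the remainder on $\Gamma$ by a multiple of $x_n$. For $0\le\kappa<\infty$ we define

$$a^\kappa(u,v)=a(u,v)+\kappa(u-\Pi u,v-\Pi v)_H,\qquad(P^\kappa)=P(V_0,a^\kappa),\qquad(P^\infty)=P(V_0\cap\mathcal A,a).$$

Thus $(P^0)=(P)$. If $\Gamma_1$ is not contained in a hyperplane, then $\Pi=0$ on $V_0$. In that case $(P^\kappa)$ is governed by $-\Delta u+\kappa(u-b)=g$ with the boundary conditions (1), and the solution of $(P^\infty)$ is $(g,u,p)=(0,b,0)$.

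**Theorem 1**

*(i) If a family of triangulations satisfies (4), then $(P_{h\alpha})\to(P)$ for all data when $h\to0$, $\alpha\to\infty$ and $\alpha h^3\to0$.*

*(ii) Let $n\ge3$ and let $\sigma_h$ be any regular quasi-uniform family. There are triangulations $\tau_h$, with simplices of diameter at most $2h$, which satisfy (4) and*

$$\#(\sigma_h\setminus\tau_h)+\#(\tau_h\setminus\sigma_h)=o(\#\sigma_h),\tag{5}$$

*and for which the following limits hold for all data:*

$$\begin{array}{ccccc}(P_{h\alpha})&\xrightarrow{\ h\to0\ }&(P_\alpha)&\xrightarrow{\ \alpha\to\infty\ }&(P),\\[4pt](P_{h\alpha})&\xrightarrow{\ \alpha\to\infty\ }&(P_h)&\xrightarrow{\ h\to0\ }&(P^\infty),\end{array}$$

$$(P_{h\alpha})\to(P^\kappa)\quad\text{when}\quad h\to0,\quad\alpha\to\infty,\quad\alpha h^3\to\kappa\in[0,\infty].\tag{6}$$

*If the optimal control of $(P)$ is not affine, then on these meshes $(P_{h\alpha})\to(P)$ along a sequence $(h,\alpha)\to(0,\infty)$ if and only if $\alpha h^3\to0$.*

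*(iii) Let $\Omega\subset\mathbb R^2$ be a convex polygon, with any family of triangulations. If $(P_{h\alpha})\to(P_\alpha)$ for one $\alpha>0$ and all data, then the whole diagram commutes and the double convergence to $(P)$ holds, for all data.*

Part (i) is elementary. The main result is (ii), and (iii) shows that its restriction on the dimension is needed. None of this contradicts [19], since the family $\tau_h$ is not regular.

Divergence on degenerate meshes goes back to Babuška and Aziz [2] and was analyzed further by Oswald [14] and Kučera [11]. The fact that a flat simplex acts as a linear constraint on nodal values is explained in [15], and locking by sheets of flat tetrahedra is studied in [16]. We use this fact as well. In those examples the space $V_h$ itself approximates badly. Conversely, [10] gives degenerate meshes on which the method converges. We know of no earlier example in which $V_h$ has optimal order while the Dirichlet approximation fails. By (5), the order here is also optimal in terms of the number of unknowns. In the language of the boundary penalty method [1], a moderate penalty converges on our meshes, whereas exact imposition of the boundary condition does not.

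The additional term in $(P^\kappa)$ recalls the "strange term" of Cioranescu and Murat [8], although our domain has no holes. The use of thin structures to couple distant regions has a precedent in the homogenization results of Camar-Eddine and Seppecher [7].

Section II gives a convergence criterion and proves (i). Section III shows how to impose linear constraints with a bounded number of simplices. Section IV constructs $\tau_h$, and Section V computes the limits (6). Section VI treats the plane.

## II. Convergence Properties on Arbitrary Triangulations

We use the known fact that smooth functions vanishing near $\Gamma_1$ are dense in $V_0$ [6]. The next criterion is a standard form of Mosco convergence [13].

**Lemma 2**

*Let the forms $A_k$ be coercive on $X_k$ in the norm of $V$, uniformly in $k$. Assume that:*

*(a) if, along a subsequence, $v_k\in X_k$, $v_k\rightharpoonup v$ in $V$ and $A_k(v_k,v_k)$ is bounded, then $v\in X$ and $A(v,v)\le\liminf A_k(v_k,v_k)$;*

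*(b) each $v$ in a dense subset of $X$ is the strong limit of some $v_k\in X_k$ with $A_k(v_k,v_k)\to A(v,v)$.*

*Then $P(X_k,A_k)\to P(X,A)$ for all data.*

**Proof.** A diagonal argument extends (b) to all of $X$. Let $L_k\to L$ in $V'$, and let $y_k$ minimize $\frac12A_k(v,v)-L_k(v)$ on $X_k$. By (a) and (b), $y_k$ converges weakly to the minimizer $y$ of the limit functional. Hence $A_k(y_k,y_k)=L_k(y_k)\to A(y,y)$. Take $v_k\to y$ as in (b). The parallelogram law and (a), applied to $y_k+v_k$, give $A_k(y_k-v_k,y_k-v_k)\to0$. So $y_k\to y$ in $V$.

Comparison with $g=0$ bounds the optimal controls $g_k$ in $H$. The adjoint states are therefore bounded in $V$, and $g_k=-p_k/M$ is precompact in $H$. Along a convergent subsequence, the first paragraph applies to the states and then to the adjoint states. The limit solves the optimality system of $P(X,A)$, whose solution is unique. □

We say that $V_h$ *approximates* $V$ if $\operatorname{dist}_V(v,V_h)\to0$ for every $v\in V$, and similarly for $V_{0h}$ and $V_0$.

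**Theorem 3**

*The following statements hold, with convergence understood for all data.*

*(i) As $\alpha\to\infty$, $(P_\alpha)\to(P)$, and $(P_{h\alpha})\to(P_h)$ on each triangulation.*

*(ii) For fixed $\alpha\in(0,\infty)$, $(P_{h\alpha})\to(P_\alpha)$ if and only if $V_h$ approximates $V$.*

*(iii) If $V_{0h}$ approximates $V_0$, then $(P_h)\to(P)$, and $(P_{h\alpha})\to(P)$ as $(h,\alpha)\to(0,\infty)$.*

*(iv) If (4) holds, then $(P_{h\alpha})\to(P)$ as $\alpha\to\infty$ and $\alpha h^3\to0$.*

**Proof.** In each case (a) follows from weak lower semicontinuity and compactness of the trace. Condition (b) is immediate in (i), in (iii), and in the sufficiency part of (ii).

For the necessity in (ii), take $f\in H$ and let $p\in V$ solve $a_\alpha(p,\cdot)=(f,\cdot)_H$. Let $u$ be the state of $g=-p/M$, and set $z_d=u-f$. Then $p$ is an optimal adjoint state, so it is a limit of elements of $V_h$. Such functions $p$ are dense in $V$.

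For (iv), take a smooth $v\in V_0$ and $v_h$ as in (4) with $r=2$. The multiplicative trace inequality gives

$$\alpha\int_{\Gamma_1}v_h^2\,d\gamma\le C\alpha\|v-v_h\|_H\|v-v_h\|_V\le C\alpha h^3\|v\|_2^2\to0.$$

This proves (b). □

**Remark 1.** Under (4), the error bounds of [19] for $(P_{h\alpha})$ at fixed $\alpha$ remain true. Let $(g,u,p)$ solve $(P_\alpha)$, with $u,p\in H^r(\Omega)$. Strong convexity bounds the control error by $M^{-1}\|p_{h\alpha g}-p\|_H$, where $p_{h\alpha g}$ is the discrete adjoint state of $g$. Céa's lemma then gives the order $h^{r-1}$ for the whole triple.

## III. Linear Constraints Imposed by Flat Simplices

In Sections III–V we assume $n\ge3$. Brackets denote convex hulls. To *subdivide a simplex at a point* is to replace it by the cones from that point over its facets.

**Lemma 4**

*Let $S,S'$ be adjacent $n$-simplices with common facet $F$, and let $\varepsilon>0$. There is a triangulation of $S\cup S'$ with at most $C(n)$ simplices, leaving all boundary facets undivided, such that every continuous piecewise affine $v$ on it satisfies*

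$$|\nabla\ell-\nabla\ell'|\le\varepsilon\|\nabla v\|_{L^2(S\cup S')}.$$

*Here $\ell,\ell'\in\mathcal A$ interpolate $v$ at the vertices of $S,S'$.*

**Proof.** Write $F=[x_1,\dots,x_n]$, $S=[F,y]$ and $S'=[F,z]$. Let $c$ and $m$ be the barycenters of $F$ and of $[x_1,x_3,\dots,x_n]$. Choose interior points $y_2\in S$ and $z_2\in S'$ with midpoint $c$. Let $y_1$ be the point where the ray from $x_1$ through $y_2$ leaves $S$, and define $z_1$ likewise. For small $t>0$ put

$$y_1^t=(1-t)y_1+tx_1,\qquad y_2^t=(1-t)y_2+tc,$$

and define $z_1^t,z_2^t$ in the same way. Let $m^t\in F$ have barycentric coordinates proportional to $(1+t,t,1,\dots,1)$.

Subdivide $S$ at $y_1^t$, and then $[F,y_1^t]$ at $y_2^t$. Do the same in $S'$. Next subdivide $F$ at $m^t$, together with the two simplices which now contain $F$.

The segment $[y_2^t,z_2^t]$ crosses $F'=[m^t,x_2,\dots,x_n]$ at $c$. This point is interior to $F'$, and its coordinates there with respect to $x_3,\dots,x_n$ equal $t/(n(1+t))$. We may therefore replace $[F',y_2^t]$ and $[F',z_2^t]$ by the $n$ simplices which join $[y_2^t,z_2^t]$ to the facets of $F'$.

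The resulting triangulation contains the following simplices, and the analogues of the first two in $S'$. Each has volume of exact order $t$. For $n=3$ the list $x_4,\dots,x_n$ is empty.

| Simplex | Affine relation at $t=0$ |
|---|---|
| $[x_2,\dots,x_n,y,y_1^t]$ | $y_1\in[x_2,\dots,x_n,y]$ |
| $[x_1,x_3,\dots,x_n,y_1^t,y_2^t]$ | $y_2\in[x_1,y_1]$ |
| $[x_1,x_3,\dots,x_n,m^t,y_2^t]$ | $m\in[x_1,x_3,\dots,x_n]$ |
| $[x_2,x_4,\dots,x_n,m^t,y_2^t,z_2^t]$ | $\frac12(y_2+z_2)=\frac1n\big(x_2+(n-1)m\big)$ |

Let $T$ be one of them, with vertices $\xi_i^t$. Write its relation as $\sum\mu_i\xi_i^0=0$ with $\sum\mu_i=0$. Then

$$\Big|\sum\mu_iv(\xi_i^t)\Big|=\Big|\nabla v|_T\cdot\sum\mu_i\xi_i^t\Big|\le Ct\,|T|^{-1/2}\|\nabla v\|_{L^2(T)}\le Ct^{1/2}\|\nabla v\|_{L^2(T)}.$$

Up to errors of this size, the first three rows and their analogues give $v(y_2^t)=\ell(y_2)$, $v(z_2^t)=\ell'(z_2)$ and $v(m^t)=\ell(m)$. The last row then gives $\ell(y_2)+\ell'(z_2)=2\ell(c)$, that is, $(\ell'-\ell)(z_2)=0$, up to the same errors. Since $\ell'-\ell$ vanishes on $F$ and $z_2$ is off its hyperplane, it suffices to take $t$ small. □

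**Lemma 5**

*Let $\tau_0$ be a triangulation of $\Omega$ and $\mathcal F$ a set of its interior facets. Let $X$ consist of the functions in $V(\tau_0)$ whose gradient has no jump across any facet in $\mathcal F$. For each $\varepsilon>0$ there is a triangulation $\tau$ such that:*

*(i) only simplices with a facet in $\mathcal F$ are replaced, by at most $C(n)$ times as many new ones, and each facet of $\tau_0$ outside $\mathcal F$ remains a facet of $\tau$;*

*(ii) $X\subset V(\tau)$;*

*(iii) for each $v\in V(\tau)$ there is $\bar v\in X$ with $|v-\bar v|\le\varepsilon\|v\|_V$ on all facets of $\tau_0$ outside $\mathcal F$.*

**Proof.** Let $S$ have a facet in $\mathcal F$. Subdivide it at its barycenter into $C_0,\dots,C_n$, and subdivide $C_0$ and $C_1$ at their barycenters. One piece of $C_0$ rests on $\partial S$, one rests on $C_0\cap C_1$, and there are $n-1\ge2$ others. Pair two of these others, and do the same in $C_1$. Also pair the two pieces resting on $C_0\cap C_1$.

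The hat function of a barycenter has a gradient jump across every new interior facet. Hence a piecewise affine function with no jump within these three pairs is affine on $C_0$ and on $C_1$, and then on $S$.

The pieces resting on the facets of $S$ are still unpaired. Pair them across the facets in $\mathcal F$. We now have disjoint pairs in a refinement of $\tau_0$, and $X$ is exactly the common kernel of their gradient jumps. Apply Lemma 4 to each pair. This gives (i), and (ii) holds because functions in $X$ are affine on each pair.

In finite dimension, the distance to the kernel of a linear map is bounded by a constant times the norm of the image. Applied to the nodal interpolant of $v$ on the refinement, this gives (iii), once the tolerance in Lemma 4 is small enough. □

Lemma 5 allows us to prescribe where gradients may jump. We next show that this suffices to prescribe the space of traces on a cell. The rigidity argument is in the spirit of the theory of liftings of cell complexes [17].

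**Lemma 6**

*Let $D$ be a closed polyhedron of diameter at most $2h$, star-shaped with respect to a ball of radius $c_1h$. Let $f_1,\dots,f_m$ be nonzero continuous piecewise affine functions on a triangulation $\rho$ of $\partial D$. There are extensions $\tilde f_j$ to $D$, and a union $\Sigma_D$ of at most $C(n,m,\#\rho)$ simplices of dimension $n-1$, such that:*

*(i) the continuous functions on $D$ which are locally affine in $\operatorname{int}D\setminus\Sigma_D$ form exactly the space $\mathcal A+\operatorname{span}\{\tilde f_1,\dots,\tilde f_m\}$;*

*(ii) $\|\tilde f_j\|_\infty+h\|\nabla\tilde f_j\|_\infty\le C(n,c_1)\big(\|f_j\|_\infty+h\|\nabla_{\partial D}f_j\|_\infty\big)$.*

**Proof.** We choose points $z_1,\dots,z_m$ in the concentric ball of half the radius. A *wall of index $j$* is a simplex $[z_j,G]$, with $G$ an $(n-2)$-face of $\rho$. A *ridge* is defined in the same way with an $(n-3)$-face. We require that:

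- $z_i$ is not in the hyperplane of any wall of index $j\ne i$;
- three walls of distinct indices meet, in $\operatorname{int}D$, in dimension at most $n-3$.

When the points are chosen successively, these conditions exclude only finitely many hyperplanes. For the first, note that $z_i\in\operatorname{aff}(z_j,G)$ is equivalent to $z_j\in\operatorname{aff}(z_i,G)$. For the second, let the hyperplanes of two earlier walls meet in an $(n-2)$-plane $E$. If $E\ne\operatorname{aff}G$, at most one hyperplane contains both $E$ and $G$, and we avoid it. If $E=\operatorname{aff}G$, then $[z_j,G]\cap E=G\subset\partial D$.

Let $\varphi_j$ be positively homogeneous of degree one about $z_j$ and equal to $f_j+2\|f_j\|_\infty$ on $\partial D$. It is positive except at $z_j$. Take disjoint open balls $B_j\subset D$ centered at the $z_j$, each meeting no wall of another index. Take $\delta>0$ so small that $R_j=\{\varphi_j\le\delta\}\subset B_j$, and put

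$$\tilde f_j=\max(\varphi_j,\delta)-2\|f_j\|_\infty.$$

Let $\Sigma_D$ consist of the boundaries $\partial R_j$ and of the walls with the interiors of the $R_j$ removed.

On the cone over a facet of $\rho$, the tangential part of $\nabla\varphi_j$ is that of $f_j$. Its normal part is determined by $\nabla\varphi_j\cdot(x-z_j)=\varphi_j(x)$, and $(x-z_j)\cdot\nu\ge c_1h/2$ on that facet. This proves (ii).

Each $\tilde f_j$ is locally affine off $\Sigma_D$. Conversely, let $v$ be continuous and locally affine off $\Sigma_D$. On $R_j$ it equals some $\ell_j\in\mathcal A$. On the part of each cone which lies in $B_j\setminus R_j$, the function $v-\ell_j$ is affine and vanishes where $\varphi_j=\delta$. So it is a multiple of $\varphi_j-\delta$ there, and by continuity the multiple $t_j$ is the same for all the cones. Therefore $U=v-\sum t_j\tilde f_j$ is affine on every $B_j$, and locally affine off the walls.

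Fix a wall $W$. By the first requirement, ridges of other indices meet $W$ in dimension at most $n-3$. Hence, outside a closed polyhedral set of that dimension, a relative interior point of $W$ either lies on no other wall or is a transversal crossing with exactly one other wall.

At such a crossing the four gradient jumps of $U$ add up to zero. The two normals are independent, so the jump across $W$ is the same on both sides of the crossing. The exceptional set has codimension at least two in $W$ and does not disconnect it. Thus the jump is constant on $W$, and it vanishes near the vertex $z_j$. All jumps vanish, so $U$ is affine. □

## IV. Construction of the Triangulations

Fix a regular quasi-uniform family $\sigma_h$ and an orthonormal basis $(e_i)$ of $H$. We build a sparse tree of cells which computes approximate Fourier coefficients of a discrete function and records them as small oscillations of its trace on $\Gamma_1$. The Dirichlet condition will force these coefficients to vanish.

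Below, $C$ and $c$ are independent of $h$ and of the number $N$ of coefficients. We write $[\nabla w]_F$ for the gradient jump across an interior facet $F$ of $\sigma_h$.

**Lemma 7**

*For small $h$ there are triangulations $\tau_h$ satisfying (5), with diameters at most $2h$, integers $N=N_h\to\infty$, orthonormal functions $\psi_1,\dots,\psi_N\in L^2(\Gamma_1)$, and linear maps $Q_h:V(\sigma_h)\to H$ with the following properties. Put $\Lambda_i(w)=(Q_h(w-\Pi w),e_i)_H$.*

*(i) $\|w-Q_hw\|_H\le Ch^{1/2}\|w\|_V$ for $w\in V(\sigma_h)$.*

*(ii) For each $w\in V(\sigma_h)$ there is $Rw\in V_h$ such that*

$$Rw=w+h^{3/2}\sum_{i\le N}\Lambda_i(w)\psi_i\quad\text{on }\Gamma_1,\tag{7}$$

$$\|Rw-w\|_H+h\|Rw-w\|_V\le Ch\Big(\sum_Fh^n|[\nabla w]_F|^2\Big)^{1/2}+Ch^2\|w\|_V.\tag{8}$$

*(iii) For each $v\in V_h$ there is $w\in V(\sigma_h)$ such that*

$$\|w\|_V+h^{-1}\|v-w\|_H\le C\|v\|_V,\qquad\Big|\int_{\Gamma_1}v\psi_i\,d\gamma-h^{3/2}\Lambda_i(w)\Big|\le Ch^2\|v\|_V\quad(i\le N).\tag{9}$$

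**Proof.** *Step 1: a sparse tree.* Consider the graph of the simplices of $\sigma_h$, in which two simplices are adjacent if they share a facet. Put $L=\lceil|\log h|\rceil$. A path of length $l$ in $\Omega$ meets at most $C(1+l/h)$ simplices, and it can be perturbed to avoid the $(n-2)$-faces. Since $\Omega$ is Lipschitz, the graph is therefore connected, and its balls of radius $L$ have between $cL^n$ and $CL^n$ members.

Choose a maximal set of simplices at mutual distance greater than $2L$. It has at most $Ch^{-n}L^{-n}$ members, and they can be connected by as many paths of length at most $4L+1$. Join also each simplex with a facet on $\Gamma$ to one of them, by a path of length at most $2L$. We obtain a connected set $\mathcal S$ with

$$\#\mathcal S\le Ch^{-n}(L^{1-n}+hL)=o(h^{-n}).\tag{10}$$

On each $T\in\sigma_h$, let $Q_hw$ be the value of $w$ at the barycenter of a nearest member of $\mathcal S$. The connecting path has at most $2L+1$ simplices, and each simplex lies on at most $CL^n$ such paths. Hence $\|w-Q_hw\|_H\le ChL^{(n+1)/2}\|w\|_V$. This proves (i) and gives $\sum_i\Lambda_i(w)^2\le C\|w\|_V^2$.

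Choose a rooted spanning tree of $\mathcal S$. If $T$ is not the root, let $F_T$ be the facet it shares with its parent. Let $d_T$ equal the distance to the hyperplane of $F_T$ on the parent's side, and zero on the other side. On $T$ and its parent we can write

$$w=\ell_T+j_T(w)\,d_T,\qquad\ell_T\in\mathcal A,\qquad|j_T(w)|=|[\nabla w]_{F_T}|.$$

If all $j_T(w)$ vanish, then $w$ agrees with one affine function on $\bigcup\mathcal S\supset\Gamma$, so $\Lambda_i(w)=0$. Consequently there are numbers $c_{iT}$ with

$$\Lambda_i=\sum_Tc_{iT}\,j_T.\tag{11}$$

*Step 2: the cells.* Let $a_T$ be the point at a small fixed fraction of the way from the barycenter of $F_T$ to the barycenter of the parent. Replace $F_T$ by the *bent facet* $\tilde F_T$, the cone from $a_T$ over $\partial F_T$. In other words, transfer $[F_T,a_T]$ from the parent to $T$. Each $T\in\mathcal S$ becomes a cell $D_T$. If the fraction is small enough in terms of $c_0$ and $n$, these cells satisfy the hypotheses of Lemma 6 with a fixed $c_1$. For $T\notin\mathcal S$ put $D_T=T$.

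Insert $N$ new vertices in the interiors of the faces of each $\tilde F_T$, and let $\beta_{T1},\dots,\beta_{TN}$ be their hat functions on $\tilde F_T$. They are independent and vanish on $\partial F_T$ and at $a_T$.

Choose distinct simplices $T_1,\dots,T_N$, other than the root, each with a facet in $\Gamma_1$. On a reference $(n-1)$-simplex, fix a nonzero continuous piecewise affine function which vanishes on the boundary and is orthogonal to affine functions. Transfer it affinely to the chosen facet of $T_i$ and normalize it in $L^2$. This defines $\psi_i$, with

$$\|\psi_i\|_\infty+h\|\nabla_\Gamma\psi_i\|_\infty\le Ch^{-(n-1)/2}.\tag{12}$$

The functions $\beta_{Ti}$ and $\psi_i$ are extended by zero to the rest of the cell boundaries.

Let $\varepsilon>0$, to be fixed in terms of $h$ and $N$. For $T\in\mathcal S$ we admit on $\partial D_T$ the functions

$$\ell+j\,d_T+\sum_is_{Ti}\beta_{Ti}+\sum_{T'}\sum_is_{T'i}\beta_{T'i}+h^{3/2}\sum_{i:\,T_i=T}t_i\psi_i,\qquad\ell\in\mathcal A,\tag{13}$$

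whose coefficients satisfy

$$s_{Ti}-\sum_{T'}s_{T'i}=\varepsilon\big(c_{iT}\,j-\delta_{T,T_i}\,t_i\big),\qquad i=1,\dots,N.\tag{14}$$

Here $T'$ runs over the children of $T$. For the root, the terms with $j$ and $s_{Ti}$ are omitted. Modulo $\mathcal A$, this space is generated by

$$d_T+\varepsilon\sum_ic_{iT}\beta_{Ti}\quad(T\text{ not the root}),\qquad h^{3/2}\psi_i-\varepsilon\beta_{Ti}\quad(T=T_i),\tag{15}$$

and by at most $(n+1)N$ combinations of the $\beta$'s alone, which do not depend on $\varepsilon$. Apply Lemma 6 to these generators.

Let $\Sigma$ be the union of all cell boundaries and all the sets $\Sigma_{D_T}$. Let $X$ be the space of continuous functions on $\overline\Omega$ which are locally affine off $\Sigma$.

*Step 3: the space $X$.* Let $\bar v\in X$, and let $w\in V(\sigma_h)$ interpolate it at the vertices of $\sigma_h$. The trace of $\bar v$ on $\partial D_T$, $T\in\mathcal S$, has the form (13), with $\ell=w$ on $T$. From the parent's side we get $\bar v(a_T)=w(a_T)$, so $j=j_T(w)$. By continuity, the coefficients $s_{Ti}$ seen from both sides of $\tilde F_T$ agree. Thus

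$$\bar v=w+\sum_{T,i}s_{Ti}\beta_{Ti}+h^{3/2}\sum_it_i\psi_i\quad\text{on all cell boundaries}.\tag{16}$$

Summing (14) over the tree and using (11), we find $t_i=\Lambda_i(w)$. Summing over a subtree determines $s_{Ti}$ and gives $|s_{Ti}|\le\varepsilon C_{h,N}\|w\|_V$.

Conversely, given $w\in V(\sigma_h)$, these formulas define a solution of (14). On each $D_T$, $T\in\mathcal S$, add to the affine function $\ell_T$ which equals $w$ on $T$ the corresponding combination of extended generators. On the other cells keep $w$. This defines $Rw\in X$ satisfying (7).

For small $\varepsilon$, Lemma 6(ii) and (12) bound $\|\cdot\|_{L^2(D_T)}+h\|\nabla\cdot\|_{L^2(D_T)}$ by $Ch^{1+n/2}$ for the extension of the first generator in (15), and by $Ch^2$ for that of the second. Their coefficients are $j_T(w)$ and $\Lambda_i(w)$. The other generators have coefficients of order $\varepsilon$. Since $w=\ell_T+j_T(w)d_T$ on $D_T$, summing squares over the cells proves (8) when $\varepsilon$ is small enough. We fix such an $\varepsilon$, and require also that

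$$\Big|\sum_{T,i}s_{Ti}\beta_{Ti}\Big|\le h^2\|w\|_V.\tag{17}$$

*Step 4: the triangulation.* Let $K(N)$ denote bounds which depend on $N$ but not on $h$ or $\varepsilon$. Within each $T\in\mathcal S$, the set $\Sigma$ is cut out by at most $K(N)$ hyperplanes. Partition the relative interior of each face of $\sigma_h$, of any dimension, by the hyperplanes belonging to the members of $\mathcal S$ which contain that face. The pieces are convex, and the boundary of each is a union of pieces of lower dimension.

Triangulate the pieces in order of increasing dimension, by coning from interior points. Leave unchanged any uncut face whose boundary is undivided. We obtain a triangulation $\tau_0$ in which $\Sigma$ is a union of facets. Only simplices touching $\bigcup\mathcal S$ are divided, each into at most $K(N)$ parts.

Apply Lemma 5, with tolerance $h^2$, to the facets of $\tau_0$ not contained in $\Sigma$. This defines $\tau_h$. Since $X\subset V_h$, (ii) follows. Each new simplex lies in one cell, so it has diameter at most $2h$. At most $K(N)\#\mathcal S$ simplices are removed or added. By (10), we obtain (5) if $N_h\to\infty$ slowly enough.

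*Step 5: proof of (iii).* Let $v\in V_h$. Lemma 5 gives $\bar v\in X$ with $|v-\bar v|\le h^2\|v\|_V$ on $\Sigma$. Let $w$ be associated with $\bar v$ as in Step 3. The second estimate in (9) follows from (16), because $\psi_i$ is orthogonal to $w$ on $\Gamma_1$.

Let $\mu_T$ be the mean of $v$ on $D_T$. The function $w$ is affine on each face of $\partial D_T$, and these faces have measure at least $ch^{n-1}$. Their vertices include those of $T$, and $a_T$ when it is defined. Hence

$$\max_{T\cup D_T}|w-\mu_T|\le Ch^{-(n-1)/2}\|w-\mu_T\|_{L^2(\partial D_T)}.$$

By orthogonality, adding a multiple of $\psi_i$ can only increase the norm on the right. Using (16), (17), and the trace and Poincaré inequalities on the star-shaped cell, we get

$$h^{n/2}\max_{T\cup D_T}|w-\mu_T|\le Ch\|\nabla v\|_{L^2(D_T)}+Ch^{2+n/2}\big(\|v\|_V+\|w\|_V\big).$$

The inverse inequality on $T$, the Poincaré inequality on $D_T$, and summation give

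$$\|\nabla w\|_H+h^{-1}\|v-w\|_H\le C\|v\|_V+Ch\|w\|_V.$$

For small $h$ the last term is absorbed, and (9) follows. □

## V. Limits of the Discrete Optimal Control Problems $(P_{h\alpha})$ when $(h,\alpha)\to(0,+\infty)$

**Theorem 8**

*The triangulations of Lemma 7 satisfy (4) and (6). In (6) the value $\alpha=\infty$ is allowed.*

**Proof.** Let $I_h:V\to V(\sigma_h)$ be the Scott–Zhang operator [18]. It can be chosen to preserve zero traces on $\Gamma_1$, and it satisfies

$$\|v-I_hv\|_H+h\|v-I_hv\|_V\le Ch^r\|v\|_r,\qquad1\le r\le2.$$

We also have

$$\Big(\sum_Fh^n|[\nabla I_hv]_F|^2\Big)^{1/2}\le Ch^{r-1}\|v\|_r.$$

For $r=1$ this follows from stability. For $r=2$, compare $\nabla I_hv$ with the mean of $\nabla v$ on the two simplices sharing $F$. The other cases follow by interpolation. By (8), the function $v_h=RI_hv$ satisfies the bound in (4).

We now verify the hypotheses of Lemma 2 along a sequence as in (6).

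For (b) with $\kappa<\infty$, take a smooth $v\in V_0$ and put $w_h=I_hv$ and $v_h=Rw_h$. Then $v_h\to v$ in $V$, and $Q_h(w_h-\Pi w_h)\to v-\Pi v$ in $H$. By (7) and Parseval's identity,

$$\alpha\int_{\Gamma_1}v_h^2\,d\gamma=\alpha h^3\sum_{i\le N_h}\Lambda_i(w_h)^2\to\kappa\|v-\Pi v\|_H^2.$$

For $\kappa=\infty$ we have $v\in V_0\cap\mathcal A$, and we take $v_h=v$.

For (a), let $v_h\rightharpoonup v$ with bounded energies. Since $\alpha\to\infty$, we have $v\in V_0$. The functions $w_h$ given by (9) also converge weakly to $v$. So, for each fixed $i$,

$$h^{-3/2}\int_{\Gamma_1}v_h\psi_i\,d\gamma=\Lambda_i(w_h)+O(h^{1/2})\to(v-\Pi v,e_i)_H.$$

Apply Bessel's inequality with finitely many indices, and then let their number increase. This yields

$$\liminf\ h^{-3}\int_{\Gamma_1}v_h^2\,d\gamma\ \ge\ \|v-\Pi v\|_H^2.\tag{18}$$

Together with the lower semicontinuity of $a$, this proves (a) for finite $\kappa$. If $\kappa=\infty$, the energy bound makes the left side of (18) zero. Then $v=\Pi v\in V_0\cap\mathcal A$, as required. □

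**Remark 2.** Suppose that $\Gamma_1$ is not contained in a hyperplane. Take $q=0$ and $z_d=b+e$, where $e\in V_0$ is an eigenfunction of the mixed Laplacian with eigenvalue $\mu$. When $\alpha\to\infty$ and $\alpha h^3\to\kappa<\infty$, the discrete optimal controls converge to

$$\frac{\mu+\kappa}{1+M(\mu+\kappa)^2}\,e.$$

So, for one set of data and one family of meshes, the diagonal limits fill the whole segment from the true optimal control to zero, the last point being reached for $\kappa=\infty$.

## VI. Commutativity of the Diagram in Convex Polygons

Let $\Omega$ be a convex polygon contained in $\{|x|\le R\}$, let $\tau$ be any triangulation, and put $\phi=R^2-|x|^2$. On the boundary of a triangle, $\nu$ is the outer normal and $t$ the counterclockwise tangent. We write $x\times y=x_1y_2-x_2y_1$.

Call a vector field $\omega$ *admissible* if it is Lipschitz on each triangle and its tangential component is continuous across edges and zero on $\Gamma$. For each interior vertex $x$, fix two or three affinely independent neighbors $y$ and weights $c_{xy}>0$ with $\sum_yc_{xy}(y-x)=0$. Call $\omega$ *balanced* if

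$$\sum_yc_{xy}\,\omega(x)\cdot(y-x)=0\quad\text{at each interior vertex }x,\tag{19}$$

where each term is evaluated from a triangle containing the edge $[x,y]$. These are convex combination conditions in the manner of Tutte [20]. We combine them with the very weak form of the Hessian determinant (see [12]).

**Lemma 9**

*Every admissible balanced field satisfies*

$$\sum_T\int_T\big(|\omega|^2+2(x\times\omega)\operatorname{rot}\omega-\phi\det\nabla\omega\big)\,dx\le-\sum_T\int_{\partial T}\phi\,\omega_\nu\,\partial_t\omega_t\,d\gamma.\tag{20}$$

**Proof.** Put $r=(\omega_2,-\omega_1)$, so that $\operatorname{div}r=\operatorname{rot}\omega$, $r_\nu=\omega_t$ and $r_t=-\omega_\nu$. For smooth fields,

$$2\det\nabla\omega=\operatorname{div}\big(r\operatorname{div}r-(r\cdot\nabla)r\big),\qquad(r\cdot\nabla)r=\operatorname{div}(r\otimes r)-r\operatorname{div}r.$$

Multiply the first identity by $\phi$ and integrate by parts twice. The integral over $T$ on the left of (20) is then equal to

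$$\int_{\partial T}\Big(\tfrac12\partial_t(\phi\,\omega_t\omega_\nu)-\phi\,\omega_\nu\partial_t\omega_t-\tfrac12\omega_t^2\,\partial_\nu\phi\Big)\,d\gamma,$$

with derivatives taken edge by edge. By mollification, this identity extends to Lipschitz fields. The last term cancels in the sum over $T$.

At a vertex $x$, define $G(\theta)=\omega|_T(x)\cdot(\cos\theta,\sin\theta)$ on the sector of $T$. This function is continuous, and $G''=-G$ on each sector. The first term therefore contributes at $x$

$$-\tfrac12\phi(x)\sum_{\text{sectors}}[GG']=\tfrac12\phi(x)\int(G^2-G'^2)\,d\theta.$$

At a boundary vertex, $G$ vanishes at both ends of an interval of length at most $\pi$. The integral is then nonpositive by Wirtinger's inequality.

At an interior vertex, (19) allows us to subtract a combination of $\cos\theta$ and $\sin\theta$ so that $G$ vanishes in the directions of the chosen neighbors. This does not change the integral. These directions divide the circle into arcs of length at most $\pi$, and Wirtinger's inequality applies again. □

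Fix $\chi\in C^\infty(\mathbb R^2)$. For $u\in V$, define $z(u)$ on each side of $\Omega$ by

$$z''=(2\chi'u)'-\chi''u,\qquad z=0\text{ at the endpoints},$$

where primes denote derivatives along the side. The map $z:V\to L^2(\Gamma)$ is linear, bounded and independent of the mesh.

**Lemma 10**

*Let $f$ be smooth and vanish near $\operatorname{supp}\chi$. For each $u\in V(\tau)$ there is $w\in V(\tau)$ with*

$$w=\chi u-z(u)\ \text{ on }\Gamma,\qquad\|w\|_V\le C\|u-f\|_V,$$

*where $C$ depends only on $\Omega$ and $\chi$.*

**Proof.** Put $e=u-f$ and $E=\|e\|_V$. In products with $\chi$ or its derivatives we may replace $u$ by $e$. On each side, $(\chi u-z)''=\chi u''$ is supported at the vertices. So the prescribed trace is that of a function in $V(\tau)$.

On a side $S$, the function $m=z'-2\chi'u$ satisfies $m'=-\chi''u$ and $\int_Sm=-2\int_S\chi'u$. Hence $m$ is Lipschitz and $\|m\|_{H^1(S)}\le CE$. Extend $m$ by constants along the line of $S$, and then constantly in the normal direction. Multiply it by a fixed smooth field whose tangential component is $1$ on $S$ and $0$ on the other sides. Summing over the sides, we get a Lipschitz field $\eta$ with $\eta_t=m$ on $\Gamma$ and $\|\eta\|_V\le CE$.

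For any $w\in V(\tau)$ with the prescribed trace, the field

$$\omega=\chi\nabla u-u\nabla\chi-\nabla w-\eta$$

is admissible. Conditions (19) form a square linear system for the interior values of $w$. A solution $w_0$ of the homogeneous system has $\int|\nabla w_0|^2\le0$ by (20), so $w_0=0$. We may therefore choose $w$ so that $\omega$ is balanced.

Since $u$ and $w$ are affine on each triangle,

$$\sum_T\|\nabla\omega\|_{L^2(T)}^2\le CE^2,\qquad\partial_t\omega_t=-e\,\partial_t(\nabla\chi)_t-\partial_t\eta_t\ \text{ on each edge}.$$

For a Lipschitz function $\psi$ and a Lipschitz field $\xi$, the edge integrals of $\psi\,\omega_t\partial_t\xi_\nu$ cancel in the sum over $T$. Stokes' theorem then gives

$$\sum_T\int_{\partial T}\psi\,\omega_\nu\partial_t\xi_t=\sum_T\int_{\partial T}\psi\,\omega\times\partial_t\xi=\sum_T\int_T\big(\nabla(\psi\omega_1)\times\nabla\xi_2-\nabla(\psi\omega_2)\times\nabla\xi_1\big).$$

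Use this with $(\psi,\xi)=(\phi e,\nabla\chi)$ and with $(\psi,\xi)=(\phi,\eta)$. Then (20) yields $\|\omega\|_H^2\le CE(\|\omega\|_H+E)$, and so $\|\nabla w\|_H\le CE$. Since also $\|w\|_{L^2(\Gamma)}\le CE$, the lemma follows. □

**Theorem 11**

*In a convex polygon, if $V_h$ approximates $V$, then $V_{0h}$ approximates $V_0$.*

**Proof.** Let $f$ be smooth and vanish near $\Gamma_1$. Choose $\chi$ equal to $1$ near $\Gamma_1$, with support disjoint from that of $f$. The operator $Zu=z(u)|_{\Gamma_1}$ has finite rank, because $z(u)$ is affine on each segment of $\Gamma_1$. Moreover $Zf=0$.

Choose finitely many functions whose images form a basis of the range of $Z$. For small $h$, the images of their approximations in $V_h$ still form a basis. Correcting an approximation of $f$ by small multiples of these approximations, we obtain $u_h\in V_h$ with $u_h\to f$ and $Zu_h=0$.

Lemma 10 gives $w_h\in V_h$ with $w_h=u_h$ on $\Gamma_1$ and $w_h\to0$ in $V$. Hence $u_h-w_h\in V_{0h}$ converges to $f$. Such functions $f$ are dense in $V_0$. □

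**Proof of Theorem 1.** Part (i) is Theorem 3(iv). Part (iii) follows from Theorems 3 and 11. The meshes and the limits in (ii) are given by Lemma 7 and Theorems 3 and 8.

It remains to prove the last assertion of (ii). If $\alpha h^3\not\to0$, then $\alpha h^3\to\kappa\in(0,\infty]$ along a subsequence. Suppose that $(P^\kappa)$ and $(P)$ have the same optimal triple. If $\kappa<\infty$, testing both adjoint equations with $p$ gives $p=\Pi p$. If $\kappa=\infty$, then $p\in\mathcal A$ by definition. In both cases $g=-p/M$ is affine, contrary to the hypothesis. □

## Conclusions

In dimension $n\ge3$, optimal approximation order guarantees the double convergence of $(P_{h\alpha})$ to $(P)$ exactly in the range $\alpha h^3\to0$. Beyond this range, exchanging a vanishing proportion of the simplices of a regular quasi-uniform mesh can change the limiting state equation or lock the problem, while every problem with fixed $\alpha$ still converges at the usual order. In convex polygons, convergence for one value of $\alpha$ and all data already implies the whole diagram.

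We have not estimated how flat the inserted simplices must be, and we have not treated nonconvex polygons in the plane.
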